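# Amplifying Distance in a Crowd: On the Divergence That Ranks Data Sources for Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Among $T$ independent sequences, an unknown number are outliers at unknown positions. We ask when one data source is at least as good as another for every decision about the presence, number and kinds of the outliers. The answer is an integral of the message identification (M-I) divergence of She, Liu and Fan, namely the cumulant generating function of the likelihood ratios. Its ordering is necessary for every $T$, even with one outlier. Up to an arbitrarily small dilution of the outliers, it is also sufficient for large $T$: a single channel then converts one source exactly into the other, for all outlier numbers up to a small constant fraction of $T$. Hence one criterion governs every sublinear bound on the number of outliers, and we show that it fails for every linear bound. As an application, we determine which $f$-divergences can be amplified by processing the sequences jointly. Total variation and Rényi divergences of order above two can be amplified, while Kullback-Leibler (K-L) divergence cannot.

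**Index Terms**—Message Identification (M-I) Divergence, Outlier Detection, Comparison of Experiments, Bernoulli Factory, Shuffle Model

## I. Introduction

Outlier detection is a basic task in the analysis of large data sets. In the usual model [2], most of the observed sequences follow a typical distribution and an unknown minority do not. Before any test is run, one has to choose a sensor, a feature or a quantizer. The common guide for this choice is a divergence between the typical and outlier distributions, but different divergences rank the same candidates differently.

She, Liu and Fan [1] raised the problem of selecting the divergence for such a task. They proposed the M-I divergence, which is exponential in the likelihood ratio, in order to amplify the distance between adjacent distributions. A larger numerical value does not by itself give a better decision, however. Two questions remain. Which divergence decides that one source is better than another for outlier detection? And which distances can be amplified by actually processing the data?

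In this paper we answer both questions when the outliers form a vanishing fraction of the data. We first review how sources are compared in other settings.

### A. Comparison of Statistical Experiments

One experiment is at least as good as another in every decision problem exactly when a channel converts the first into the second under every hypothesis [3]. The closest known results are the following.

a). For one observation and two hypotheses, such a channel exists if and only if all $f$-divergences are ordered [3].

b). For many i.i.d. observations, Rényi divergences suffice in generic cases. This is due to Mu, Pomatto, Strack and Tamuz [4] for two hypotheses, and to Farooq, Fritz, Haapasalo and Tomamichel [5] for any fixed number.

c). For long random walks, suitable strict inequalities between cumulant generating functions give first-order stochastic dominance, by Aubrun and Nechita [6] and Fritz [7]. For the convex order, a sub-Gaussian law is dominated by a constant multiple of a Gaussian law [8], [9].

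d). The outlier model is a noisy permutation channel [10] with a sparse input, and it also occurs in the shuffle model of privacy. With one outlier, its likelihood ratio is the average of the individual ratios, so only the law of that ratio matters [11].

The results in b) do not apply to the outlier model. The data are not i.i.d., and the number of hypotheses grows with $T$.

### B. Integrated Message Identification Divergence

A *source* $\mathsf S=(P;Q_1,\dots,Q_d)$ consists of a strictly positive typical distribution $P$ and $d$ possible outlier distributions on a finite alphabet. One letter may stand for a whole sequence of samples. For $\mathbf k=(k_1,\dots,k_d)$, draw $k_\theta$ observations from each $Q_\theta$ and $T-|\mathbf k|$ from $P$, independently, and list them in uniformly random order. Call their law $\mathsf S^T_{\mathbf k}$. Let $\mathsf S'=(P';Q'_1,\dots,Q'_d)$ be a second source, possibly on another finite alphabet.

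**Definition 1.** We write $\mathsf S\succeq_{T,s}\mathsf S'$ if one channel $M$ satisfies $M\mathsf S^T_{\mathbf k}=\mathsf S'^{\,T}_{\mathbf k}$ for all $|\mathbf k|\le s$.

The *score* of $\mathsf S$ is the vector $X(x)=(Q_\theta(x)/P(x)-1)_{\theta\le d}$, which is centered under $P$. The score of $\mathsf S'$ is denoted by $Y$. Their covariance matrices under $P$ and $P'$ are $\Sigma$ and $\Sigma'$.

**Definition 2.** The integrated M-I divergence of $\mathsf S$ with parameter $w\in\mathbb R^d$ is
$$K_X(w)=\log\sum_xP(x)e^{\langle w,X(x)\rangle}.$$

To explain the name, let $d=1$. The M-I divergence is $D_\varpi(Q\|P)=\log\sum_xQ(x)e^{\varpi Q(x)/P(x)}-\varpi$. Reading this formula for all real $\varpi$, differentiation shows that
$$e^{K_X(w)+w}=1+\int_0^we^{D_\varpi(Q\|P)+\varpi}\,d\varpi .$$

Let $\rho\mathsf S'$ be the source with outlier distributions $P'+\rho(Q'_\theta-P')$, for any $\rho\ge0$ that keeps them nonnegative. Its score is $\rho Y$, so $\rho<1$ dilutes the outliers. Our main result is that the supremum of the attainable $\rho$, for any sublinear number of outliers, is determined by the *gain*
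$$\rho^*=\sup\{\rho\ge0:\ K_Y(\rho w)\le K_X(w)\text{ for all }w\in\mathbb R^d\}.\tag{1}$$

### C. Organization

Section II gives the properties of the integrated M-I divergence that we need. Section III proves the comparison theorem and shows that its range is sharp. Section IV applies it to divergence selection, and Section V concludes. The two longer proofs are in the appendices.

## II. The Properties of Integrated M-I Divergence

In this section $X$ and $Y$ may be any centered $\mathbb R^d$-valued functions on the two alphabets.

### A. Monotonicity

**Proposition 1.** The function $\rho\mapsto K_Y(\rho w)$ is nondecreasing on $[0,\infty)$. If $K_X\ge K_Y$, then $\Sigma\succeq\Sigma'$, and $Y$ takes values in the linear span of the values of $X$.

*Proof:* Both $K_X$ and $K_Y$ are convex, with value and gradient zero at the origin. Their Hessians there are $\Sigma$ and $\Sigma'$. This gives the first two claims. The last follows from $\ker\Sigma\subseteq\ker\Sigma'$. ∎

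In particular, the inequality in (1) holds exactly when $\rho\le\rho^*$.

### B. The Martingale Property

A *family* is a finite vector $F_z=(F_z(a))_a$ of real polynomials in $z\in\mathbb R^d$, with $\sum_aF_z(a)=1$ and $F_0(a)>0$. We write $F_z\succeq_sF'_z$ if, for some channel $M$, the polynomials $MF_z$ and $F'_z$ agree in all terms of degree at most $s$. This relation is transitive and is preserved by tensor products. Put
$$P_z(x)=P(x)(1+\langle z,X(x)\rangle),\qquad P'_z(y)=P'(y)(1+\langle z,Y(y)\rangle).$$

**Proposition 2.** Let $\mathbf x\sim P^{\otimes n}$, $\mathbf y\sim P'^{\otimes T}$, $X_t=X(x_t)$ and $Y_t=Y(y_t)$. Let $\Pi$ and $\Pi'$ be the polynomials $\prod_{t\le n}(1+\langle z,X_t\rangle)$ and $\prod_{t\le T}(1+\langle z,Y_t\rangle)$, truncated at degree $s$. The following are equivalent.

(i) $P_z^{\otimes n}\succeq_sP_z'^{\otimes T}$.

(ii) Some coupling of $\mathbf x$ and $\mathbf y$ satisfies $\mathbb E[\Pi\mid\mathbf y]=\Pi'$.

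(iii) $\mathbb E\phi(\Pi')\le\mathbb E\phi(\Pi)$ for every convex function $\phi$ of the coefficients.

For the scores of two sources and $n=T$, they are also equivalent to $\mathsf S\succeq_{T,s}\mathsf S'$.

*Proof:* Channels with $MP^{\otimes n}=P'^{\otimes T}$ correspond to couplings $P^{\otimes n}(\mathbf x)M(\mathbf y|\mathbf x)$. The truncation of $(MP_z^{\otimes n})(\mathbf y)$ is $P'^{\otimes T}(\mathbf y)\mathbb E[\Pi\mid\mathbf y]$, so (i) and (ii) are equivalent. The equivalence of (ii) and (iii) is the martingale characterization of the convex order [3], [12].

For a source, $P_z=(1-\sum_\theta z_\theta)P+\sum_\theta z_\theta Q_\theta$. Therefore
$$MP_z^{\otimes T}-P_z'^{\otimes T}=\sum_{\mathbf k}b_{\mathbf k}(z)\big(M\mathsf S^T_{\mathbf k}-\mathsf S'^{\,T}_{\mathbf k}\big),$$
where the multinomial probability $b_{\mathbf k}(z)$ is a positive multiple of $z^{\mathbf k}$ plus terms of higher degree. The sum has no term of degree at most $s$ exactly when the brackets vanish for $|\mathbf k|\le s$. ∎

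**Corollary 1.** If $\mathsf S\succeq_{T,s}\mathsf S'$ for some $1\le s\le T$, then $K_X\ge K_Y$.

*Proof:* The linear terms in (ii) give $\mathbb E[\sum_tX_t\mid\mathbf y]=\sum_tY_t$. By Jensen's inequality, $e^{TK_Y(w)}\le e^{TK_X(w)}$. ∎

### C. The Moment Matching Property

With two outliers, $\Pi$ also involves $\sum_tX_tX_t^\top$, so one would expect further conditions on second moments. They turn out to hold automatically.

**Proposition 3.** Suppose $K_X\ge K_Y$. For every distribution $V'$ on the second alphabet, there is a distribution $V$ on the first with
$$\mathbb E_VX=\mathbb E_{V'}Y,\qquad \mathbb E_VXX^\top\succeq\mathbb E_{V'}YY^\top,\qquad D(V\|P)\le D(V'\|P').$$

*Proof:* For $B\succeq0$ and $G\sim\mathcal N(0,2B)$, the Hubbard-Stratonovich identity reads $e^{v^\top Bv}=\mathbb Ee^{\langle G,v\rangle}$. Hence
$$\mathbb E_Pe^{\langle w,X\rangle+X^\top BX}=\mathbb Ee^{K_X(w+G)}\ge\mathbb Ee^{K_Y(w+G)}=\mathbb E_{P'}e^{\langle w,Y\rangle+Y^\top BY}.\tag{2}$$
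Put $m=\mathbb E_{V'}Y$, $\Gamma=\mathbb E_{V'}YY^\top$ and
$$\Phi(V;w,B)=D(V\|P)-\langle w,\mathbb E_VX-m\rangle-\operatorname{tr}B(\mathbb E_VXX^\top-\Gamma).$$
The Gibbs variational formula, applied on both sides of (2), gives
$$\min_V\Phi=\langle w,m\rangle+\operatorname{tr}B\Gamma-\log\mathbb E_Pe^{\langle w,X\rangle+X^\top BX}\le D(V'\|P').$$
Now $\Phi$ is continuous and convex in $V$ on a compact simplex, and affine in $(w,B)$. By the minimax theorem, some $V$ has $\sup_{w,B\succeq0}\Phi\le D(V'\|P')$. Finiteness of this supremum forces the two moment conditions, and $(w,B)=0$ gives the third condition. ∎

## III. Comparison of Sources with Unknown Number of Outliers

### A. The Comparison Theorem

**Theorem 1.** Let $\mathsf S$, $\mathsf S'$ and $\rho\mathsf S'$ be sources, and let $\rho^*$ be the gain (1).

a). If $\rho>\rho^*$, then $\mathsf S\succeq_{T,s}\rho\mathsf S'$ fails for all $1\le s\le T$.

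b). If $\rho<\rho^*$, there is $\alpha>0$ such that $\mathsf S\succeq_{T,\lfloor\alpha T\rfloor}\rho\mathsf S'$ for all sufficiently large $T$.

The proof is given in Section III-B. The theorem immediately yields the following criterion.

**Corollary 2.** Let $1\le s_T=o(T)$. Then $K_X\ge K_Y$ if and only if, for each $\rho<1$, we have $\mathsf S\succeq_{T,s_T}\rho\mathsf S'$ for all large $T$. If $\rho^*>1$, no dilution is needed.

As an example, take $0<\eta<1$ and
$$P=\big(\tfrac{\eta^2}2,1-\eta^2,\tfrac{\eta^2}2\big),\quad Q=(0,1-\eta^2,\eta^2),\qquad P'=\big(\tfrac12,\tfrac12\big),\quad Q'=\big(\tfrac{1-\eta}2,\tfrac{1+\eta}2\big).\tag{3}$$
Comparing power series gives $e^{K_X(w)}=1+\eta^2(\cosh w-1)\ge\cosh\eta w=e^{K_Y(w)}$. The variances are equal, so $\rho^*=1$. Thus outliers at total variation distance $\eta^2/2$ can be converted exactly into the same unknown number of outliers at distance almost $\eta/2$. No processing of individual sequences can increase this distance at all.

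**Remark 1.** The outlier distributions may range over an infinite set. The pairs $(Q_\theta-P,Q'_\theta-P')$ span a finite-dimensional space, so we can apply the theorem to a basis chosen among them. Any other finite collection arises from a linear substitution for $z$, and the same channel works for it.

**Remark 2.** The channel preserves the number and kinds of the outliers, but not their positions. If it preserved positions, feeding it one real observation and $T-1$ simulated typical ones would give a single-letter channel.

### B. Construction of the Channel

The construction has two steps. The first handles a bounded number of outliers and leaves some observations unused.

**Theorem 2.** Let $X,Y$ be centered, with $\Sigma$ invertible and $K_X\ge K_Y$. Fix $0<\rho<\gamma<1$ and $s\ge1$. Then $P_z^{\otimes\lceil\gamma T\rceil}\succeq_sP_{\rho z}'^{\otimes T}$ for all large $T$.

If this channel is applied to blocks of fixed length, it makes errors on blocks that contain too many outliers. The second step uses the spare observations to remove those errors exactly.

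**Theorem 3.** There is an absolute integer $r\ge1$ with the following property. Let $\Sigma$ be invertible, and let $W_z$ be a family with no terms of degrees $1,\dots,r$. For every $\varepsilon>0$ there is $\alpha>0$ such that
$$P_z^{\otimes\lfloor\varepsilon N\rfloor}\succeq_{\lfloor\alpha N\rfloor}W_z^{\otimes N}\quad\text{for all large }N.$$

Theorems 2 and 3 are proved in Appendices A and B.

*Proof of Theorem 1:* Part a) is Corollary 1. In part b) we may assume $\rho>0$. Choose $\bar\rho\in(\rho,\rho^*)$, and replace $Y$ by $\bar\rho Y$ and $\rho$ by $\rho/\bar\rho$. Then $K_X\ge K_Y$ and $\rho<1$. By Proposition 1, both $P_z$ and $P'_z$ depend only on the projection of $z$ onto the span of the values of $X$. If this span is zero, the claim is trivial. Otherwise we take orthonormal coordinates in it, so that $\Sigma$ is invertible.

Choose $\rho<\rho_1<\gamma<1$. Theorem 2 gives a block length $m$, with $n=\lceil\gamma m\rceil\le m-1$, and a channel that maps $P_z^{\otimes n}$ to $P_{\rho_1z}'^{\otimes m}$ up to degree $r$. After this channel, keep each letter with probability $\rho/\rho_1$ and otherwise redraw it from $P'$. The resulting channel $M$ maps $P_z^{\otimes n}$ to $F_z=P_{\rho z}'^{\otimes m}$ up to degree $r$. All its entries are positive, so
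$$M(a|\mathbf x)=(1-\delta)M_1(a|\mathbf x)+\delta F_0(a)$$
for some $\delta\in(0,1)$ and some channel $M_1$. Define $W_z$ by the polynomial identity
$$F_z=(1-\delta)M_1P_z^{\otimes n}+\delta W_z.\tag{4}$$
Then $W_z-F_0=\delta^{-1}(F_z-MP_z^{\otimes n})$, so $W_z$ is a family to which Theorem 3 applies.

By (4), a channel maps $P_z^{\otimes n}\otimes W_z$ exactly to $F_z$: it applies $M_1$ to the first component with probability $1-\delta$, and otherwise outputs the second. Theorem 3 with $\varepsilon=1/2$ therefore gives $\alpha'>0$ such that, for large $N$ and $s=\lfloor\alpha'N\rfloor$,
$$P_z^{\otimes(nN+\lfloor N/2\rfloor)}\succeq_s(P_z^{\otimes n}\otimes W_z)^{\otimes N}\succeq_sP_{\rho z}'^{\otimes mN}.$$
Take $N=\lceil T/m\rceil$. For $T\ge2m^2$ we have $nN+N/2\le T\le mN$. Discarding the surplus inputs and outputs and using Proposition 2 proves b) with $\alpha=\alpha'/m$. ∎

### C. Sharpness in the Number of Outliers

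**Theorem 4.** Let $d=1$.

a). Take the sources (3) with $\eta=1/2$, and let $0<\alpha\le1$. If $\mathsf S\succeq_{T,\lfloor\alpha T\rfloor}\rho\mathsf S'$ for infinitely many $T$, then $\rho^2\le1-\alpha/8$. Hence the criterion of Corollary 2 fails whenever $s_T$ is not $o(T)$.

b). Let $s_T/T\to1$. For any two sources, $\mathsf S\succeq_{T,s_T}\mathsf S'$ holds for infinitely many $T$ if and only if a single-letter channel maps $P$ to $P'$ and $Q$ to $Q'$.

*Proof:* a). Theorem 1 gives $\rho\le1$, so $X$ and $\rho Y$ have variance at most $1/4$. Evaluate $\prod_t(1+zX_t)$ at $z=i\sqrt\alpha$. Its terms of different degrees are orthogonal. Thus the part of degree greater than $\alpha T$ has second absolute moment at most
$$\sum_{j>\alpha T}\binom Tj\Big(\frac\alpha4\Big)^j\le\sum_{j\ge1}\Big(\frac e4\Big)^j<4.$$
The same holds for $\rho Y$. The modulus of the truncated polynomial at $z$ is convex in its coefficients, so Proposition 2 gives
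$$\Big(1+\frac{\rho^2\alpha}4\Big)^{T/2}\le\Big(\frac{3+\sqrt{1+\alpha}}4\Big)^T+4.$$
Letting $T\to\infty$, we obtain
$$1+\frac{\rho^2\alpha}4\le1+\frac\alpha4-\frac3{16}\big(\sqrt{1+\alpha}-1\big)^2\le1+\frac\alpha4-\frac{\alpha^2}{32}.$$

b). A single-letter channel can be applied to each observation. For the converse, let $b$ bound $|X|$ and $|Y|$, and fix $u$ with $\operatorname{Im}u>0$. Put $q_T(u)=\prod_t(u-X_t)$ and $q_{j-1}=q_j'/j$.

All roots $\xi$ of $q_j$ lie in $[-b,b]$, and $q_{j-1}(u)/q_j(u)$ is the average of $1/(u-\xi)$ over them. The modulus of this average lies between $\operatorname{Im}u/(|u|+b)^2$ and $1/\operatorname{Im}u$. Hence $|q_s(u)|$ is within a factor $C_u^{T-s}$ of $|q_T(u)|$, and likewise for $Y$.

Since $q_s(u)$ is a linear function of the coefficients of $\Pi$, Proposition 2 gives
$$(\mathbb E|u-Y|)^T\le C_u^{2(T-s_T)}(\mathbb E|u-X|)^T.$$
Take $T$-th roots, let $T\to\infty$, and let $u$ approach the real axis. We get $\mathbb E|u-Y|\le\mathbb E|u-X|$ for all real $u$. For centered real variables this is the convex order, and Proposition 2 with $T=s=1$ gives the channel. ∎

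## IV. Application to Divergence Selection

In this section $d=1$ and all distributions are strictly positive. For convex $f$ on $(0,\infty)$ with $f(1)=0$, put $D_f(\mathsf S)=\sum_xP(x)f(Q(x)/P(x))$.

We use one construction repeatedly. Let $\sigma$ be a finitely supported signed measure on $(0,\infty)$ with $\int d\sigma=\int x\,d\sigma=0$. Choose a finitely supported probability measure $\nu$ on $(0,\infty)$ that has mean one and charges every atom of $\sigma$. For small $\epsilon>0$, put $\nu'=\nu-\epsilon\sigma$. Then $\mathsf S=(\nu;x\nu)$ and $\mathsf S'=(\nu';x\nu')$ are sources, and
$$D_f(\mathsf S)-D_f(\mathsf S')=\epsilon\int f\,d\sigma,\qquad e^{K_X(w)}-e^{K_Y(w)}=\epsilon e^{-w}\int e^{wx}d\sigma.\tag{5}$$

### A. The Divergences That Can Be Amplified

We say that $D_f$ *can be amplified* if there are sources with $D_f(\mathsf S')>D_f(\mathsf S)$, and $\alpha>0$, such that $\mathsf S\succeq_{T,\lfloor\alpha T\rfloor}\mathsf S'$ for all large $T$. Such a divergence can prefer a source that is no better in any decision about the outlier counts.

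**Theorem 5.** The divergence $D_f$ cannot be amplified if and only if $f$ is twice differentiable and
$$f''(x)=\int_{\mathbb R}e^{wx}\mu(dw),\qquad x>0,\tag{6}$$
for a nonnegative measure $\mu$. In that case
$$D_f(\mathsf S)=\int_{\mathbb R}\frac{e^{K_X(w)}-1}{w^2}\,e^w\mu(dw),\tag{7}$$
where the integrand at $w=0$ is defined by continuity.

*Proof:* Integrating (6) twice from $1$ gives (7). By Corollary 1, such a divergence cannot be amplified.

Conversely, suppose $D_f$ cannot be amplified. If $K_X\ge K_Y$, Theorem 1 gives $D_f(\rho\mathsf S')\le D_f(\mathsf S)$ for $\rho<1$, and by continuity for $\rho=1$. Given $h>0$, points $x_i>0$ and real numbers $c_i$, take $\sigma$ with
$$\int e^{wx}d\sigma=(e^{hw}-1)^2\Big(\sum_ic_ie^{wx_i}\Big)^2\ge0.$$
Put $g_h(x)=h^{-2}[f(x+2h)-2f(x+h)+f(x)]$. Then (5) gives
$$\sum_{i,j}c_ic_jg_h(x_i+x_j)\ge0.\tag{8}$$
By the Bernstein-Widder theorem [13], a continuous function on $(0,\infty)$ satisfies all the inequalities (8) if and only if it has the form of the right side of (6). In particular, each $g_h$ is convex.

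As $h\to0$, $g_h$ tends to $f''$ in the sense of distributions. So $f''$ has a nonnegative second derivative, and is therefore a convex, continuous function. It follows that $g_h\to f''$ pointwise. Hence $f''$ satisfies (8), which gives (6). ∎

**Remark 3.** For the power divergence of order $a$, $f''$ is proportional to $x^{a-2}$. This has the form (6) when $a\le2$. For $a>2$ it does not, because nonzero functions of that form are log-convex. Thus K-L, Hellinger and chi-square divergences cannot be amplified, while total variation and Rényi divergences of finite order above two can.

The M-I divergence is $\log(1+D_f)$ with $f(x)=xe^{\varpi(x-1)}-1$. For $\varpi>0$, the function $f''=\varpi(2+\varpi x)e^{\varpi(x-1)}$ is not log-convex. So the exponential form proposed in [1] is the appropriate one, but the integration in Definition 2 is needed.

### B. Selection of the Parameter

The choice of the parameter was left open in [1]. For ranking sources, no interval of parameters can be omitted, and Rényi divergences cannot replace the family.

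**Proposition 4.** a). For any $w_1<w_2$ there are sources with $K_X\ge K_Y$ outside $(w_1,w_2)$ and $\rho^*<1$.

b). There are sources with $\rho^*<1$ for which every Rényi divergence, in both directions, is at least as large for $\mathsf S$ as for $\mathsf S'$.

*Proof:* For a), use (5) with $\int e^{wx}d\sigma=e^w(e^w-1)^2(e^w-e^{w_1})(e^w-e^{w_2})$.

For b), define $\sigma$ by $\int x^ad\sigma=(1-2\cdot2^a+3^a)(2^a-4)^2$. The first factor has the sign of $a(a-1)$, so all Rényi divergences are ordered as claimed. The moments of $\sigma$ of orders $0,1,2,3$ are $0,0,0,192$. Hence $\int e^{wx}d\sigma=32w^3+O(w^4)$, which is negative for small $w<0$. ∎

**Remark 4.** By Theorem 1 and Blackwell's theorem for two hypotheses, $\rho^*<1$ has a direct meaning. For every $T$ there is a false alarm probability at which $\mathsf S'$ detects a single outlier more often than $\mathsf S$ does. This false alarm probability may be exponentially small in $T$.

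## V. Conclusion

We showed that the integrated M-I divergence ranks data sources for all decisions about a sublinear number of outliers, as Rényi divergences do for repeated sampling. The sublinear range cannot be enlarged, and the $f$-divergences consistent with this ranking are exactly the mixtures (7).

The proof uses compactness and gives no explicit value of $\alpha$ or of the required $T$. It does not decide the case $\rho=\rho^*$. The exact gain for a prescribed fraction of outliers, such as the bound $T/2$ in [1], also remains open.

## Appendix A: Proof of Theorem 2

We work with polynomials in $z$ modulo terms of degree greater than $s$. Those with constant term one form a finite-dimensional affine space $\mathcal H$. It is a group under multiplication, and multiplication by a fixed element is an affine bijection of $\mathcal H$. Put $n=\lceil\gamma T\rceil$ and
$$Z_T=\prod_{t\le n}\Big(1+\frac{\langle z,X_t\rangle}{\sqrt T}\Big),\qquad Z'_T=\prod_{t\le T}\Big(1+\frac{\rho\langle z,Y_t\rangle}{\sqrt T}\Big).$$
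Both have mean $1$. By Proposition 2, with $z$ rescaled, it suffices to show that for large $T$, $\mathbb E\phi(Z'_T)\le\mathbb E\phi(Z_T)$ for all convex $\phi:\mathcal H\to\mathbb R$.

Let $\Psi(g,A)=\exp(\langle z,g\rangle-\frac12z^\top Az)\in\mathcal H$. Then $\Psi(g,A)\Psi(g',A')=\Psi(g+g',A+A')$, and $\mathbb E\Psi(G,A)=1$ for $G\sim\mathcal N(0,A)$. For at most $T$ uniformly bounded vectors $v_t$, expanding the logarithm gives
$$\prod_t\Big(1+\frac{\langle z,v_t\rangle}{\sqrt T}\Big)=\Psi\Big(\frac1{\sqrt T}\sum_tv_t,\ \frac1T\sum_tv_tv_t^\top\Big)\exp\big(O(T^{-1/2})\big),\tag{9}$$
where the bound applies uniformly to each coefficient. This is the usual route to the Hermite limits of symmetric statistics [14].

For a random element $U$ of $\mathcal H$, let $\Omega(U)$ be the interior of the convex hull of its support. Thus $u\in\Omega(U)$ exactly when $\Pr\{\ell(U)>\ell(u)\}>0$ for every nonconstant affine $\ell$. Tukey's half-space depth [15] is
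$$\operatorname{dep}(u;U)=\inf_{\ell\text{ affine}}\Pr\{\ell(U)\ge\ell(u)\}.$$
Taking $\ell$ to support a convex function $\phi\ge0$ at $u$ gives
$$\phi(u)\operatorname{dep}(u;U)\le\mathbb E\phi(U).\tag{10}$$

**Lemma 1.** a). If $G$ is Gaussian with invertible covariance and $A\succ A'$, then $\Psi(g,A')\in\Omega(\Psi(G,A))$ for every $g$.

b). If $U_i\to U$ in law and $u\in\Omega(U)$, then $\liminf_i\operatorname{dep}(u;U_i)>0$.

*Proof:* a). After dividing by $\Psi(g,A')$, we may assume that $g=0$, $A'=0$ and $A\succ0$, with $G$ of arbitrary mean. The coefficient of $z^\beta$ in $\Psi(v,A)$ is $v^\beta/\beta!$ plus terms of lower degree in $v$. So for nonconstant $\ell$, the polynomial $v\mapsto\ell(\Psi(v,A))-\ell(1)$ is nonzero. It has mean zero under $\mathcal N(0,A)$, and hence is positive on a nonempty open set. The vector $G$ falls in that set with positive probability.

b). Otherwise, along a subsequence, there are unit linear functionals $\ell_i\to\ell$ with $\Pr\{\ell_i(U_i-u)\ge0\}\to0$. But $\ell_i(U_i-u)\to\ell(U-u)$ in law, and $\Pr\{\ell(U-u)>0\}>0$. This contradicts the portmanteau theorem. ∎

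**Lemma 2.** Let $\kappa=(1+\rho)/2$. There is $C$ such that, for all large $T$ and every sequence $\mathbf y$ with empirical distribution $V'$,
$$\operatorname{dep}(Z'_T(\mathbf y);Z_T)\ge C^{-1}e^{-\kappa TD(V'\|P')}.$$

*Proof:* Take $V$ from Proposition 3, and put
$$\tilde P=\vartheta V+(1-\vartheta)P,\qquad\vartheta=\rho T/n\le\rho/\gamma<1.$$
We first draw $\mathbf x$ from $\tilde P^{\otimes n}$. Since $n\mathbb E_{\tilde P}X=\rho T\,\mathbb E_{V'}Y$, Eq. (9) gives
$$Z_T/Z'_T(\mathbf y)=\Psi(g_T,A_T)\exp\big(O(T^{-1/2})\big),$$
where
$$g_T=\frac1{\sqrt T}\sum_{t\le n}(X_t-\mathbb E_{\tilde P}X),\qquad A_T=\frac1T\sum_{t\le n}X_tX_t^\top-\rho^2\mathbb E_{V'}YY^\top.$$
We have $\operatorname{Cov}g_T\succeq(n/T)(1-\vartheta)\Sigma\succeq(\gamma-\rho)\Sigma$. The second moment inequality of Proposition 3 also gives
$$\mathbb EA_T=\rho\,\mathbb E_VXX^\top+(n/T-\rho)\Sigma-\rho^2\mathbb E_{V'}YY^\top\succeq(\gamma-\rho)\Sigma.$$

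Consider any sequence of pairs $(T,\mathbf y)$ with $T\to\infty$. It has a subsequence along which $V'$ and $V$ converge. By the Lindeberg theorem and the law of large numbers, $Z_T/Z'_T(\mathbf y)$ then converges in law to $\Psi(G,A)$, with $G$ a nondegenerate Gaussian vector and $A\succ0$. By Lemma 1, the depth of $1$ stays bounded away from zero along this subsequence. Depth is invariant under affine bijections. Hence there is $c>0$ such that, for all large $T$, all $\mathbf y$ and all affine $\ell$, the event $E=\{\ell(Z_T)\ge\ell(Z'_T(\mathbf y))\}$ satisfies $\tilde P^{\otimes n}(E)\ge c$.

We now return to $P$. Under $\tilde P^{\otimes n}$, the variable $\Lambda=\log(\tilde P^{\otimes n}/P^{\otimes n})$ has mean
$$J=nD(\tilde P\|P)\le n\vartheta D(V\|P)\le\rho TD(V'\|P').$$
The ratio $\tilde P/P$ lies in a fixed compact subset of $(0,\infty)$, on which $u\log^2u\le C_1(u\log u-u+1)$. So $\operatorname{Var}\Lambda\le C_1J$. By Chebyshev's inequality, $\Lambda$ exceeds $J+\sqrt{2C_1J/c}$ with probability at most $c/2$. Therefore
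$$P^{\otimes n}(E)\ge\frac c2\exp\big(-J-\sqrt{2C_1J/c}\big)\ge C^{-1}e^{-\kappa J/\rho},$$
where the last step uses $\kappa>\rho$. ∎

Suppose now that the theorem fails. Along a sequence $T\to\infty$ there are then convex functions $\phi_T$ with $\mathbb E\phi_T(Z'_T)>\mathbb E\phi_T(Z_T)$. Subtracting a supporting affine function at the common mean, we may assume $\phi_T\ge0$ and $\phi_T(1)=0$. By (10) and Lemma 2,
$$\phi_T(Z'_T)\le Ce^{\kappa TD(V'\|P')}\,\mathbb E\phi_T(Z_T).\tag{11}$$
In particular $\mathbb E\phi_T(Z_T)>0$, and we normalize it to be $1$.

Agrawal [16, Theorem I.3] proved that the empirical distribution of $T$ samples on an alphabet of size $L$ satisfies $\mathbb Ee^{tTD(V'\|P')}\le(1-t)^{-(L-1)}$ for $0\le t<1$. Since $\kappa<1$, Eq. (11) shows that the variables $\phi_T(Z'_T)$ are uniformly integrable.

Let $Z^\circ_T$ be the product of the first $\lceil\rho T\rceil$ factors of $Z_T$. It is a conditional expectation of $Z_T$, so $\mathbb E\phi_T(Z_T^\circ)\le1$. By (9), the three variables $Z'_T,Z^\circ_T,Z_T$ converge in law to $Z',Z^\circ,Z$. Each limit has the form $\Psi(G,A)$ with $G\sim\mathcal N(0,A)$, and the respective matrices are
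$$\rho^2\Sigma'\prec\rho\Sigma\prec\gamma\Sigma.$$
By Lemma 1 a), the open convex set $\Omega=\Omega(Z)$ contains $1$ and all values of $Z'$ and $Z^\circ$.

By Lemma 1 b) and (10), the functions $\phi_T$ are pointwise bounded on $\Omega$. A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [17, Theorem 10.9]. Its limit $\phi$ is convex and nonnegative, with $\phi(1)=0$. Along this subsequence, $\phi_T(Z^\circ_T)\to\phi(Z^\circ)$ and $\phi_T(Z'_T)\to\phi(Z')$ in law. Fatou's lemma and uniform integrability give
$$\mathbb E\phi(Z^\circ)\le1\le\mathbb E\phi(Z').\tag{12}$$

Put $\Delta=\rho\Sigma-\rho^2\Sigma'\succ0$. We can realize $Z^\circ=Z'\Psi(G,\Delta)$ with $G\sim\mathcal N(0,\Delta)$ independent of $Z'$, so that $\mathbb E[Z^\circ\mid Z']=Z'$. By (12), the conditional Jensen inequality is an equality almost surely, and $\mathbb E\phi(Z^\circ)=1$.

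Fix a value $u=\Psi(g,\rho^2\Sigma')$ of $Z'$ at which equality holds, and let $\ell$ support $\phi$ at $u$. The nonnegative variable $(\phi-\ell)(\Psi(g+G,\rho\Sigma))$ has mean zero. Since $g+G$ has a positive density, $\phi=\ell$ at $\Psi(v,\rho\Sigma)$ for Lebesgue almost every $v$. Consequently
$$1=\mathbb E\phi(Z^\circ)=\mathbb E\ell(Z^\circ)=\ell(1)\le\phi(1)=0.$$
This contradiction proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3

We first simulate $W_z^{\otimes N}$ exactly from a random number of observations. We then cut the simulation off and correct the low-degree terms of the error. In probabilistic statements $z$ is real and small, so that $P_z$ is a distribution.

Put $\hat z(x)=\Sigma^{-1}X(x)$, so that $\mathbb E_z\hat z=z$. Choose $c\in(0,1]$ with $|c\hat z_\theta|\le1$ for all $\theta$. One observation then yields a $\pm1$ coin with mean $cz_\theta$.

**Lemma 3.** There are absolute constants $C\ge2$ and $\lambda_0>0$ with the following property. For every $j$ and $\theta$, a sequential procedure produces a $\pm1$ coin with mean $2^jcz_\theta$ for all sufficiently small $z$. The number $\tau_j$ of observations it reads satisfies $\mathbb E_0e^{\lambda\tau_j}\le2$ for $\lambda=\lambda_0C^{-j}$.

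*Proof:* We use the Bernoulli factory of Nacu and Peres [18, Theorem 2]. Let $f$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. They construct an algorithm which, for each $p$ in the interval, turns independent $p$-coins into an exact $f(p)$-coin, using a number of inputs with an exponential tail.

Take $f(p)=2p-1/2$ on $[3/8,5/8]$. This doubles the mean of a $\pm1$ coin. Let $I$ be the number of inputs used when the coins are fair. By the exponential tail and convexity, there are $u_0\in(0,1]$ and $C\ge2$ with
$$\mathbb E(1+u)^I\le1+Cu/2\qquad\text{for }0\le u\le u_0.$$

A level-$0$ coin is the coin with mean $cz_\theta$. A level-$(i+1)$ coin is obtained by running the doubling algorithm on independent level-$i$ coins. Put $\mu_i=\mathbb E_0e^{\lambda\tau_i}-1$.

At $z=0$ all coins are fair. So, given the value of a level-$i$ coin, the conditional mean of $e^{\lambda\tau_i}$ is at most $1+2\mu_i$. The costs of successive coins are independent given their values, and $I$ depends only on those values. Hence
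$$\mu_{i+1}\le\mathbb E(1+2\mu_i)^I-1\le C\mu_i\qquad\text{whenever }2\mu_i\le u_0.$$
With $\lambda_0=u_0/4$ we have $\mu_0=e^\lambda-1\le2\lambda$. Induction gives $\mu_i\le2\lambda C^i\le u_0/2$ for all $i\le j$. ∎

Choose $r$ with $2^r>C$. We may assume that $W_z$ is not constant, and write
$$W_z(a)=W_0(a)\Big(1+\sum_{r<|\beta|\le q}w_\beta(a)z^\beta\Big),\qquad\sum_aW_0(a)w_\beta(a)=0.$$
Let $H=\max|w_\beta(a)|$, $p_\beta=H(2^jc)^{-|\beta|}$, $p=\sum_\beta p_\beta$ and $\lambda=\lambda_0C^{-j}$. Since $p=O(2^{-jr})=o(\lambda)$ as $j\to\infty$, we can fix $j$ such that
$$p\le\tfrac12,\qquad(2^{q+1}+2)p\le\lambda\varepsilon/8.\tag{13}$$

**Algorithm 1** (one sample of $W_z$).

1. With probability $1-p$, output a sample of $W_0$ without reading any observation.
2. Otherwise select $\beta$, with overall probability $p_\beta$.
3. Multiply $|\beta|$ independent level-$j$ coins, using $\beta_\theta$ coins for coordinate $\theta$. This gives a sign $\xi$ with mean $(2^jc)^{|\beta|}z^\beta$.
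4. Output $a$ with probability $W_0(a)(1+\xi w_\beta(a)/H)$.

By the choice of $p_\beta$, the output has law exactly $W_z$. Run the algorithm $N$ times on fresh observations. Let $\mathbf A$ be the output and $\tau$ the total number of observations read. The probability in step 4 is at most $2W_0(a)$, so Lemma 3 and independence of the runs give
$$\mathbb E_0\big[e^{\lambda\tau}1_{\{\mathbf A=\mathbf a\}}\big]\le W_0^{\otimes N}(\mathbf a)(1+2^{q+1}p)^N.\tag{14}$$

Let $n=\lfloor\varepsilon N\rfloor$. Define a channel $M_0$ on $n$ observations as follows. It carries out the $N$ runs, and outputs an independent sample of $W_0^{\otimes N}$ if they ask for more than $n$ observations. With probability $(1-p)^N$ nothing is read. Thus, for every input $\mathbf x$,
$$M_0(\mathbf a|\mathbf x)\ge e^{-2pN}W_0^{\otimes N}(\mathbf a).\tag{15}$$

The error $R_z=W_z^{\otimes N}-M_0P_z^{\otimes n}$ is a vector of polynomials. Write $R_z(\mathbf a)=\sum_\beta R_\beta(\mathbf a)z^\beta$, and note that $\sum_{\mathbf a}R_\beta(\mathbf a)=0$ for all $\beta$. For small $z$,
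$$R_z(\mathbf a)=\Pr\nolimits_z\{\mathbf A=\mathbf a,\ \tau>n\}-W_0^{\otimes N}(\mathbf a)\Pr\nolimits_z\{\tau>n\}.\tag{16}$$

For an event $E$ determined by the completed runs, summing over the values of $\tau$ gives
$$\Pr\nolimits_z(E)=\mathbb E_0\Big[1_E\prod_{t\le\tau}(1+\langle z,X_t\rangle)\Big].$$
Choose $\zeta\in(0,1)$ with $1+\zeta\max_x\|X(x)\|_1\le e^{\lambda/2}$. Expanding the product yields a power series in $z$ whose absolute coefficients, weighted by $\zeta^{|\beta|}$, sum to at most $\mathbb E_0[1_Ee^{\lambda\tau/2}]$. On $\{\tau>n\}$ we have $e^{\lambda\tau/2}\le e^{-\lambda n/2}e^{\lambda\tau}$. Applying this and (14) to both terms of (16), we obtain
$$\sum_\beta|R_\beta(\mathbf a)|\zeta^{|\beta|}\le2W_0^{\otimes N}(\mathbf a)\exp\big(2^{q+1}pN-\lambda n/2\big).\tag{17}$$

Choose $0<\alpha\le\varepsilon$ with $\alpha\log(1/(c\zeta))\le\lambda\varepsilon/8$, and put $s=\lfloor\alpha N\rfloor\le n$. For $|\beta|\le s$, let $h_\beta(\mathbf x)$ be a product of $|\beta|$ coordinates of $\hat z$, evaluated at distinct observations, with coordinate $\theta$ used $\beta_\theta$ times. Then $\mathbb E_zh_\beta=z^\beta$ and $|h_\beta|\le c^{-|\beta|}$. Define
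$$M(\mathbf a|\mathbf x)=M_0(\mathbf a|\mathbf x)+\sum_{|\beta|\le s}R_\beta(\mathbf a)h_\beta(\mathbf x).$$
By construction, $\sum_{\mathbf a}M(\mathbf a|\mathbf x)=1$, and $MP_z^{\otimes n}$ agrees with $W_z^{\otimes N}$ up to degree $s$.

It remains to check that $M\ge0$. By (13), (15) and (17), the absolute value of the correction divided by $M_0(\mathbf a|\mathbf x)$ is at most
$$2(c\zeta)^{-s}\exp\big((2^{q+1}+2)pN-\lambda n/2\big)\le2\exp\big(\lambda\varepsilon N/4-\lambda\lfloor\varepsilon N\rfloor/2\big).$$
This bound does not depend on $\mathbf a$ or $\mathbf x$, and it tends to zero. Hence $M$ is a channel for all large $N$, which proves Theorem 3. ∎

## References

[1] R. She, S. Liu, and P. Fan, "Amplifying inter-message distance: On information divergence measures in big data," arXiv:1709.03690, 2017.

[2] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

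[3] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[4] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[5] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[6] G. Aubrun and I. Nechita, "Stochastic domination for iterated convolutions and catalytic majorization," arXiv:0707.0211, 2007.

[7] T. Fritz, "The asymptotic comparison of random walks on topological abelian groups," arXiv:2004.13655, 2020.

[8] R. van Handel, "On the subgaussian comparison theorem," preprint, 2025.

[9] D. Davis and S. Power, "The sharp one-dimensional convex sub-Gaussian comparison constant," arXiv:2604.03170, 2026.

[10] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507, 2020.

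[11] A. Shvets, "Growing alphabets in canonical shuffle experiments: Likelihood-ratio laws, estimation bounds, and low-budget equivariant design," arXiv:2603.18080, 2026.

[12] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[13] D. V. Widder, "Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[14] E. B. Dynkin and A. Mandelbaum, "Symmetric statistics, Poisson point processes, and multiple Wiener integrals," *Ann. Statist.*, vol. 11, 1983.

[15] J. W. Tukey, "Mathematics and the picturing of data," in *Proc. Int. Congress of Mathematicians (Vancouver, 1974)*, vol. 2, 1975.

[16] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

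[18] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, pp. 93–115, 2005.
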